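\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\Lie}{\mathcal{L}}

\title{On the Size of State-Independent Error Models\\
on Manifolds with Connection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation error of an $n$-dimensional group affine system obeys a linear equation in $n$ variables whose matrix depends on the input alone. Liu and Shen extended this linear observed property to manifolds with connection, and singled out those with parallel torsion and curvature. We determine how large the error equation must become. On such manifolds, $n(n+1)/2$ error coordinates suffice locally for every connection-preserving system. For accessible systems of Riemannian Killing fields the local bound is $n(n+4)/4$. It is attained exactly by the systems that generate all Killing fields of a complex projective or complex hyperbolic space. If the observer may carry auxiliary states, accessible Riemannian systems have local error models of linear size. In contrast, we construct systems preserving a complete torsion-free connection with parallel curvature for which a state-independent Jacobian requires at least $(4n^2-21)/81$ observer states and error coordinates in total. Finally, if either parallelism assumption is dropped and $n\ge4$, it can happen that no finite number of error coordinates suffices without auxiliary states.
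\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tate-independent} Jacobians are central to invariant filtering. For a group affine system on a Lie group of dimension $n$, the logarithm of the invariant error satisfies $\dot\eta=A_u\eta$ exactly, where the $n\times n$ matrix $A_u$ is a function of the input \cite{InEKF,LoS}. A wrong estimate therefore cannot corrupt the linearized dynamics. Liu and Shen \cite{LiuShen} replaced the group by a manifold with connection. The flow of a linear observed system in their sense preserves the connection, and parallel torsion and curvature form their sufficient condition for existence \cite[Cor.~1]{LiuShen}. Their example is the system $\dot q=-\omega^\times q$ on $S^2$, with error equation $\delta\dot q=-\omega^\times\delta q$.

That equation uses three coordinates for a two-dimensional error. The extra coordinate matters, because a Jacobian is a matrix only after coordinates have been chosen on the tangent spaces. If they are chosen as a function of the estimate, redundant coordinates may be needed. If they may depend on the past, the observer needs extra states to remember them. With $n^2$ extra states, any nonlinear system has Jacobian zero, since the observer can transport a frame by the linearized flow. One would hope that the geometry of \cite{LiuShen} always permits something much smaller, as it does on groups and spheres. We show that it does not.

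Earlier work mainly asks whether a good error exists. The equivariant filter places the observer state on a symmetry group \cite{EqF}, systems that admit a synchronous model are characterized in \cite{Sync}, and group affine dynamics are extended to group actions in \cite{Weak}. The closest quantitative results that we know concern the least dimension of an equivariant embedding of a homogeneous space \cite{LimYe,WLY}. Such an embedding yields a linear error by subtraction. Lower bounds for embeddings do not cover our problem, since an error need not be a difference and the observer may have memory. We are not aware of an earlier superlinear lower bound on the size of a state-independent error equation. This letter contributes the following.
\begin{itemize}
\item Under parallel torsion and curvature, $n(n+1)/2$ error coordinates suffice locally. For accessible systems of Riemannian Killing fields we prove the bound $n(n+4)/4$, which is attained in every even dimension, and we find all cases of equality.
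\item Auxiliary states reduce the total size to $O(n)$ for these Riemannian systems. For a family of polynomial systems with zero torsion and parallel curvature, the total size is at least $(4n^2-21)/81$. Transporting a full frame is thus optimal up to a constant factor, even under the hypotheses of \cite[Cor.~1]{LiuShen}.
\item For each $n\ge4$, one explicit system shows that neither parallelism assumption alone gives any finite bound in the absence of auxiliary states.
\end{itemize}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:theory} states the results. Section~\ref{sec:example} describes an extremal system from quantum state estimation, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

Let $M$ be a connected smooth manifold of dimension $n\ge2$. A connection $\nabla$ has torsion $\tau$, curvature $\mathcal R$ and exponential map $\exp$; see \cite{KN}. The Lie derivative is $\Lie$.

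A \emph{system} is a family of smooth vector fields $W^u$ indexed by the input $u$. We write $\Phi^t$ for the flow of $W^u$ and $\mf g$ for the Lie algebra that these fields generate. The system is \emph{accessible} if $\mf g$ spans every tangent space. It \emph{preserves} $\nabla$ if its flows are local affine transformations, as is the case for the linear observed systems of \cite{LiuShen}. It is \emph{Riemannian} if all $W^u$ are Killing fields of one positive definite metric. It then preserves the Levi-Civita connection, and $\mf g$ is finite-dimensional.

The isotropy algebra at $p$ is $\mf h=\{X\in\mf g:X_p=0\}$. It acts on $T_pM$ by $X\cdot Y_p=[X,Y]_p$. For an accessible system, $T_pM\cong\mf g/\mf h$ as $\mf h$-modules. All modules below are finite-dimensional. We use two classical facts.

\begin{fact}[\cite{Nomizu}, {\cite[Chs.~VI, X]{KN}}]\label{fact:nomizu}
Suppose $\nabla\tau=0$ and $\nabla\mathcal R=0$. The germs at $p$ of infinitesimal affine transformations form a finite-dimensional Lie algebra $\mf h\oplus\mf m$. Here $\mf h$ is its isotropy algebra, $[\mf h,\mf m]\subset\mf m$, and evaluation at $p$ maps $\mf m$ isomorphically onto $T_pM$.
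\end{fact}

\begin{fact}[Weyl's dimension formula; see \cite{OV}]\label{fact:small}
For a complex classical Lie algebra, a nontrivial irreducible module other than the defining module $\C^k$ and its dual has dimension at least
\begin{align*}
&k(k-1)/2 &&\text{for }\mf{sl}_k,\ k\ge2,\\
&k(k-1)/2-1 &&\text{for }\mf{sp}_k,\ k\ge4\text{ even},\\
&\min\{k(k-1)/2,\,2^{\lfloor (k-1)/2\rfloor}\} &&\text{for }\mf{so}_k,\ k\ge7.
\end{align*}
The first dimensions of nontrivial irreducible modules are $2,3,4$ for $\mf{sl}_2$; $3,6$ for $\mf{sl}_3$; $4,6,10$ for $\mf{sl}_4$; $4,5,10$ for $\mf{sp}_4$; $7,8,21$ for $\mf{so}_7$; and $8,28$ for $\mf{so}_8$. The exceptional algebras have dimensions $14,52,78,133,248$, and their smallest nontrivial modules have dimensions $7,26,27,56,248$.
\end{fact}

\section{Main Theory}\label{sec:theory}

We first define error models and relate them to modules. We then bound the number of error coordinates when the observer is a copy of the system, and next allow auxiliary states. Finally, we drop the parallelism assumptions.

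\subsection{Error Models}

No connection appears in the next definition. Our lower bounds therefore hold for every choice of connection, retraction or group structure.

\begin{definition}[Error Model]\label{def:model}
An \textbf{error model of size $(D,N)$} over a nonempty open set $U\subset M$ consists of:
\begin{enumerate}
\item a $D$-dimensional manifold $P$ of observer states, a surjective submersion $\pi:P\to U$ giving the estimate, and smooth vector fields $\tilde W^u$ on $P$ that project to $W^u$;
\item a smooth error $\eta(\zeta,p)\in\R^N$, defined for $p$ near $\pi(\zeta)$, which vanishes at $p=\pi(\zeta)$ and whose derivative in $p$ there, $\theta_\zeta:T_{\pi(\zeta)}M\to\R^N$, is injective;
\item matrices $A_u$, depending only on $u$, such that
\begin{equation}\label{eq:model}
\dot\eta=A_u\eta+O(|\eta|^2)
\end{equation}
whenever $\dot\zeta=\tilde W^u(\zeta)$ and $\dot p=W^u(p)$.
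\end{enumerate}
The model is \textbf{exact} if the remainder vanishes. It is \textbf{static} if $P=U$ and $\pi$ is the identity, so that there are no auxiliary states.
\end{definition}

An error as in 2) that obeys any smooth autonomous equation $\dot\eta=f_u(\eta)$ satisfies \eqref{eq:model}. Group affine systems have exact static models with $N=n$. The difference $q-\hat q$ on $S^2$ is an exact static model with $N=3$.

We regard $\theta$ as the $\R^N$-valued one-form $\theta_\zeta\circ d\pi$ on $P$.

\begin{lemma}\label{lem:form}
Condition \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:form}
\Lie_{\tilde W^u}\theta=A_u\theta\quad\text{for all }u.
\end{equation}
If the system preserves $\nabla$, then any smooth family of injections $\theta_\zeta$ satisfying \eqref{eq:form} defines an exact model by $\eta(\zeta,p)=\theta_\zeta(\exp_{\pi(\zeta)}^{-1}p)$.
\end{lemma}

For example, let $P$ be the frame bundle with the natural lifts of the $W^u$, and let $\theta$ be its canonical form. Then \eqref{eq:form} holds with $A_u=0$. Using any connection to define $\eta$, we see that \emph{every} system has a model of size
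\begin{equation}\label{eq:frame}
(D,N)=(n^2+n,\ n).
\end{equation}

\begin{lemma}\label{lem:module}
(a) If a static model with $N$ coordinates exists over $U$, then for each $p\in U$ the $\mf h$-module $T_pM$ embeds in a $\mf g$-module of dimension at most $N$.

(b) Let $\mf g$ be any finite-dimensional Lie algebra of vector fields near $p$ that contains the $W^u$ and spans $T_pM$. Let $\mf k$ be a subalgebra of its isotropy algebra $\mf h$. If the $\mf k$-module $T_pM$ embeds in a $\mf g$-module $V$, then there is a model of size $(\dim\mf g/\mf k,\dim V)$ near $p$. It is static if $\mf k=\mf h$, and it can be taken exact if the system preserves a connection.
\end{lemma}

\subsection{Static Models under Parallel Torsion and Curvature}

The classical transvection algebra gives a first upper bound.

\begin{theorem}\label{thm:parallel}
If a system preserves a connection with $\nabla\tau=0$ and $\nabla\mathcal R=0$, then near every point it has an exact static model with $N\le n(n+1)/2$.
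\end{theorem}

\subsection{The Sharp Bound for Riemannian Systems}

The sphere $S^n$ has an isometry group of the largest possible dimension, yet $n+1$ coordinates suffice for it. The worst case turns out to be complex.

\begin{definition}[Extremal System]
A Riemannian system is \textbf{extremal} if $n=2r$, the metric is locally isometric, up to scale, to complex projective space $\C P^r$ or complex hyperbolic space $\C H^r$, and $\mf g$ is the full Killing algebra $\mf{su}(r+1)$ or $\mf{su}(r,1)$.
\end{definition}

\begin{theorem}\label{thm:sharp}
Near every point, an accessible Riemannian system has an exact static model with
\begin{equation}\label{eq:sharp}
N\le n(n+4)/4.
\end{equation}
If the system is not extremal, the inequality can be made strict. If it is extremal, every static model over every open set has $N\ge n(n+4)/4$.
\end{theorem}

The upper bound needs no curvature assumption. The spaces $\C P^r$ and $\C H^r$ are complete and analytic with $\tau=0$ and $\nabla\mathcal R=0$, so they satisfy the hypotheses of \cite[Cor.~1]{LiuShen}. In even dimensions, Theorem~\ref{thm:parallel} is therefore optimal within a factor of two.

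\subsection{Models with Auxiliary States}

For Riemannian systems, linearly many auxiliary states remove the quadratic cost.

\begin{theorem}\label{thm:linear}
Near every point, an accessible Riemannian system has an exact model with $D\le12n$ and $N\le4n$.
\end{theorem}

This fails for general connections with parallel curvature. Write $n=a+b$ with $a\ge2$ and $b\ge1$. Let $Q:\R^a\times\R^a\times\R^a\to\R^b$ be trilinear and symmetric in its last two arguments. Consider the fully actuated system
\begin{equation}\label{eq:cubic}
\dot x=u,\qquad \dot z=v+\tfrac12Q(u;x,x),
\end{equation}
with state $(x,z)$ and input $(u,v)$ in $\R^a\times\R^b$.

\begin{theorem}\label{thm:quadratic}
For every $Q$, system \eqref{eq:cubic} preserves a complete analytic connection on $\R^n$ with $\tau=0$ and $\nabla\mathcal R=0$. For Lebesgue-almost every $Q$, every error model over every open set satisfies
\begin{equation}\label{eq:lower}
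D+N\ge\frac{b(a^2-1)}{3n}.
\end{equation}
For $n\ge3$ and $b=\lfloor n/3\rfloor$, this gives $D+N\ge(4n^2-21)/81$.
\end{theorem}

The auxiliary dynamics here are arbitrary. They need not come from a group action or depend linearly on the input, and the model need not be exact. So in the worst case, parallel torsion and curvature save only a constant factor over \eqref{eq:frame}.

\subsection{Dropping Either Parallelism Assumption}

Let $n\ge4$. On $\R^{n-2}\times\R^2$ consider
\begin{equation}\label{eq:infinite}
\dot x=u,\qquad \dot y=(x_1u_2I+S)\,y,
\end{equation}
where the inputs are $u\in\R^{n-2}$ and a traceless real $2\times2$ matrix $S$. The system is accessible on the dense open set $\{y\ne0\}$.

\begin{theorem}\label{thm:infinite}
System \eqref{eq:infinite} preserves a complete analytic connection with $\nabla\mathcal R=0$ and $\nabla^2\tau=0$. It also preserves a complete analytic connection with $\tau=0$. It has no static model over any open set, for any $N$.
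\end{theorem}

\subsection{Discussions}

Table~\ref{tab} collects the results. Its $\Theta(n^2)$ entries follow from Theorem~\ref{thm:quadratic} and \eqref{eq:frame}. We have not determined the best static bound in the second row, nor the best constants in the last column. Theorem~\ref{thm:quadratic} is proved by a dimension count and does not name a particular $Q$. The bounds concern the process model. Requiring a state-independent output Jacobian as well can only increase the size.

\begin{table}[t]
\caption{Worst-case size of the smallest local model, for even $n\ge4$}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Systems & Static $N$ & General $D+N$\\
\midrule
Accessible Riemannian & $\frac{n(n+4)}4$ & $\Theta(n)$\\[3pt]
Preserving $\nabla$ with $\tau,\mathcal R$ parallel & $\frac{n(n+4)}4$ to $\frac{n(n+1)}2$ & $\Theta(n^2)$\\[3pt]
Preserving some $\nabla$ & $\infty$ & $\Theta(n^2)$\\
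\bottomrule
\end{tabular}
\end{table}

\section{An Example from Quantum State Estimation}\label{sec:example}

A pure state of an $(r+1)$-level quantum system is a rank-one orthogonal projector $\Pi$ on $\C^{r+1}$. These projectors form $\C P^r$, so $n=2r$. The dynamics are
\begin{equation*}
\dot\Pi=-i[H_u,\Pi],
\end{equation*}
with $H_u$ Hermitian and traceless. Suppose the matrices $iH_u$ generate $\mf{su}(r+1)$. The system is then extremal.

The difference $\eta=\Pi-\hat\Pi$ satisfies $\dot\eta=-i[H_u,\eta]$. It takes values in the traceless Hermitian matrices, so it uses $r^2+2r$ real coordinates for an error with $2r$ degrees of freedom. By Theorem~\ref{thm:sharp}, no static model saves even one coordinate, even on a small open set and to first order in the error. For five qubits, the state has dimension $62$ and the error needs $1023$ coordinates. For $r=1$ the system is the attitude example of \cite{LiuShen}, whose three coordinates are thus necessary.

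One auxiliary state changes this. Let the observer carry a unit vector $\hat\psi$ with $\hat\Pi=\hat\psi\hat\psi^*$ and $\dot{\hat\psi}=-iH_u\hat\psi$. Then $\eta=(I-\hat\Pi)\Pi\hat\psi$ satisfies $\dot\eta=-iH_u\eta$. Its derivative sends the tangent vector $w\hat\psi^*+\hat\psi w^*$, with $w\perp\hat\psi$, to $w$. This is an exact model of size $(n+1,n+2)$. Theorem~\ref{thm:quadratic} rules out any comparable saving for almost every system \eqref{eq:cubic} with $b=\lfloor n/3\rfloor$ and $n$ large.

\section{Conclusions}\label{sec:conclusion}

Parallel torsion and curvature guarantee, locally, an exactly linear error equation with a state-independent matrix for every connection-preserving system. Unlike on Lie groups, its size can be quadratic in the state dimension. For accessible Riemannian systems without auxiliary states, the worst case in even dimension is exactly $n(n+4)/4$. Auxiliary states reduce this to linear size, but for general connections with parallel torsion and curvature the quadratic cost remains.

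\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemmas~\ref{lem:form} and \ref{lem:module}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:form}]
Let $\tilde\Phi^t$ be the flow of $\tilde W^u$ and let $w\in T_\zeta P$. The derivative of $\eta(\tilde\Phi^t\zeta,\Phi^tp)$ with respect to $p$, at $p=\pi(\zeta)$ in the direction $d\pi(w)$, is $((\tilde\Phi^t)^*\theta)(w)$. Differentiating at $t=0$ shows that $\dot\eta-A_u\eta$ vanishes to second order at $p=\pi(\zeta)$ exactly when \eqref{eq:form} holds.

If $\Phi^t$ is affine, then $\Phi^t(\exp\xi)=\exp(d\Phi^t\xi)$. Equation \eqref{eq:form} gives $(\tilde\Phi^t)^*\theta=e^{tA_u}\theta$. Hence the stated error satisfies $\eta(\tilde\Phi^t\zeta,\Phi^tp)=e^{tA_u}\eta(\zeta,p)$.
\end{IEEEproof}

We record two identities. Let $X,X'$ be vector fields on $P$ with $\Lie_X\theta=A\theta$ and $\Lie_{X'}\theta=A'\theta$ for constant matrices $A,A'$. Then
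\begin{equation}\label{eq:bracket}
\Lie_{[X,X']}\theta=(A'A-AA')\theta.
\end{equation}
Suppose also that $X$ projects to $\bar X$ and vanishes at $\zeta$. For every vector field $Y$ near $p=\pi(\zeta)$,
\begin{equation}\label{eq:isotropy}
A\,\theta_\zeta(Y_p)=-\theta_\zeta([\bar X,Y]_p).
\end{equation}
Indeed, evaluate $(\Lie_X\theta)(\tilde Y)=X(\theta(\tilde Y))-\theta([X,\tilde Y])$ at $\zeta$ for a local lift $\tilde Y$ of $Y$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:module}]
(a) Let $V\subset\R^N$ be the span of all values of $\theta$. It is invariant under each $A_u$ by \eqref{eq:form}. By \eqref{eq:bracket}, each $X\in\mf g$ satisfies $\Lie_X\theta=-\rho(X)\theta$ for an endomorphism $\rho(X)$ of $V$. This endomorphism is unique, so $\rho$ is a representation, again by \eqref{eq:bracket}. By \eqref{eq:isotropy}, the injection $\theta_p$ is $\mf h$-equivariant.

(b) Let $G$ be the simply connected group of $\mf g$, and let $\rho$ be its representation on $V$. Let $\iota:\mf g/\mf h\to V$ be the embedding. The group acts locally near $p$, with $\exp(-tX)$ acting as the flow of $X$. Near the identity, define
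\[
\Theta=\rho(g)\,\iota(g^{-1}dg\bmod\mf h).
\]
Let $K\subset H$ be the local subgroups of $\mf k\subset\mf h$. The form $\Theta$ is invariant under right translation by $K$, because $\iota$ is $\mf k$-equivariant. Its kernel is the tangent space to $gH$. It therefore descends to a form $\theta$ on the local quotient $P=G/K$, whose kernel is that of the differential of $\pi:gK\mapsto g\cdot p$.

Left translation by $\exp(-tX)$ lifts the flow of $X$ to $P$ and multiplies $\theta$ by $\rho(\exp(-tX))$. So \eqref{eq:form} holds with $A_u=-\rho(W^u)$. Define $\eta$ as in Lemma~\ref{lem:form}, using a preserved connection if there is one and any connection otherwise. If $\mf k=\mf h$, then $\pi$ identifies $P$ with a neighborhood of $p$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:parallel}}

\begin{IEEEproof}
The algebra $\mf h\oplus\mf m$ of Fact~\ref{fact:nomizu} contains the $W^u$. The subspace $V=\mf m+[\mf m,\mf m]$ is $\mf h$-invariant and contains $[\mf m,\mf h\oplus\mf m]$, so it is an ideal. It contains $\mf m\cong T_pM$ and has dimension at most $n+n(n-1)/2$. Apply Lemma~\ref{lem:module}(b) with $\mf k=\mf h$.
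\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The next lemma is of a type familiar from the study of large isometry groups \cite[Ch.~II]{Kob}. We prove the form that we need.

\begin{lemma}\label{lem:large}
Let $\mf h\subset\mf{so}(n)$ have dimension at least $n^2/4$. Then either $n=2r$ and $\mf h$ is conjugate to $\mf u(r)$, or there are decompositions
\[
\R^n=\R^d\oplus\R^e,\qquad \mf h=\mf s\oplus\mf h',
\]
with $d\ge3$, $e\le d-2$, $\mf s\subset\mf{so}(d)$ and $\mf h'\subset\mf{so}(e)$. In the second case $\mf s$ is $\mf{so}(d)$, or $\mf g_2$ with $d=7$, or $\mf{spin}(7)$ with $d=8$.
\end{lemma}

\begin{IEEEproof}
Split $\R^n$ orthogonally into irreducible summands. Let $\R^d$ be a largest one and $\R^e$ its complement. Then $\dim\mf h\le n(d-1)/2$, so $d\ge n/2+1$ and $e\le d-2$. Let $\mf h_1$ be the image of $\mf h$ in $\mf{so}(d)$. We have
\[
\dim\mf h_1\ge (d+e)^2/4-e(e-1)/2\ge d^2/4,
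\]
and the last inequality is strict if $e>0$.

If $\C^d$ is reducible, then $\mf h_1$ commutes with an orthogonal complex structure. Thus $\mf h_1\subset\mf u(d/2)$, which has dimension $d^2/4$. This forces $e=0$ and $\mf h=\mf u(n/2)$.

Otherwise $\mf h_1$ is semisimple and $d\ge3$. If $\mf h_1$ is not simple, then $\C^d$ is a tensor product of two self-dual irreducible modules, of dimensions $2\le d_1\le d_2$. Each carries an invariant symmetric or skew form, so
\[
\dim\mf h_1\le d_1(d_1+1)/2+d_2(d_2+1)/2.
\]
This is less than $(d_1d_2)^2/4$ unless $(d_1,d_2)$ is $(2,2)$ or $(2,3)$. The first pair gives $\mf{so}(4)$. For the second, the form in dimension three is symmetric, so $\dim\mf h_1\le6<9$.

Suppose $\mf h_1$ is simple. Among the defining modules and their duals, only those of $\mf{so}_k$ are orthogonal. By Fact~\ref{fact:small}, the other modules with $d^2\le4\dim\mf h_1$ have dimensions $3,6,5,8,8,7$, for $\mf{sl}_2,\mf{sl}_4,\mf{sp}_4,\mf{so}_8,\mf{so}_7,\mf g_2$ respectively. The first four have image $\mf{so}(d)$. So $\mf h_1$ is on the stated list.

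Finally, let $\mf h'$ be the kernel of $\mf h\to\mf h_1$ and $\mf s\cong\mf h_1$ a complementary ideal. Each simple ideal of $\mf s$ has dimension greater than $\dim\mf{so}(d-2)$. Hence $\mf s$ acts trivially on $\R^e$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Lower bound.} For an extremal system, $\mf g_\C=\mf{sl}_{r+1}$, and at every point $\mf h_\C$ contains a Cartan subalgebra. The weights of $(\mf g/\mf h)_\C$ are roots. Let $V$ be the module given by Lemma~\ref{lem:module}(a). Some irreducible summand $V'$ of $V_\C$ has a root among its weights. By Weyl symmetry, all $r^2+r$ roots are weights of $V'$.

If the highest weight of $V'$ is a root, then $V'$ is the adjoint module, of dimension $r^2+2r$. Otherwise the Weyl orbit of this nonzero weight supplies at least $r+1$ further weights. In both cases $N\ge r^2+2r=n(n+4)/4$.

\emph{Upper bound.} The map $X\mapsto(X_p,(\nabla X)_p)$ embeds $\mf g$ in $T_pM\oplus\mf{so}(T_pM)$ as an $\mf h$-module. Hence $\mf h\subset\mf{so}(n)$, and $\mf g=\mf h\oplus\mf m$ for an $\mf h$-submodule $\mf m\cong T_pM$. By Lemma~\ref{lem:module}(b), it suffices to embed $\mf m$ in a small $\mf g$-module $V$. If $\dim\mf h<n^2/4$, then $V=\mf g$ gives \eqref{eq:sharp} strictly. Otherwise Lemma~\ref{lem:large} applies.

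\emph{Case 1: $\mf h=\mf u(r)$.} Here $V=\mf g$ gives \eqref{eq:sharp}. The central element $iI$ has eigenvalue $0$ on $\mf h_\C$ and eigenvalues $\pm i$ on $\mf m_\C$. It follows that $[\mf m,\mf m]\subset\mf h$, so the metric is locally Hermitian symmetric. Its holomorphic sectional curvature is constant, because $U(r)$ is transitive on unit vectors. If that constant is nonzero, the system is extremal, since $\dim\mf g=r^2+2r$. If it is zero, then $[\mf m,\mf m]=0$, and the ideal $V=\mf m$ gives $N=n$.

\emph{Case 2: $\mf h=\mf s\oplus\mf h'$.} Write $\mf m=\mf m_1\oplus\mf m_2$, with dimensions $d$ and $e$. Put
\[
\mf j=[\mf s,\mf g]=\mf s\oplus\mf m_1.
\]
This subspace is invariant under $\mf s$ and under the centralizer $\mf h'\oplus\mf m_2$ of $\mf s$. Moreover $[\mf m_1,\mf m_1]\subset\mf j$, because $\mf m_1$ has no nonzero $\mf s$-invariant skew form. Thus $\mf j$ is an ideal. The $\mf g$-module $\mf g/\mf j$ contains $\mf m_2$ as an $\mf h$-submodule and has dimension at most $e+e(e-1)/2$.

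We claim that $\mf m_1$ embeds in a $\mf g$-module of dimension at most $d+1$. The radical of $\mf j$ is an ideal of $\mf g$ and meets $\mf s$ trivially. If it is nonzero, it is $\mf h$-isomorphic to the irreducible module $\mf j/\mf s\cong\mf m_1$, and the claim follows.

Otherwise $\mf j$ is semisimple. Then $\mf g$ is the direct sum of $\mf j$ and its centralizer, and this centralizer contains $\mf h'$. It is enough to embed the $\mf s$-module $\mf m_1$ in a small $\mf j$-module, on which we let the centralizer act by zero.

If $\mf s=\mf{so}(d)$, the simply connected homogeneous space of $(\mf j,\mf s)$ has an invariant metric whose isotropy group is transitive on two-planes. Its curvature is constant, and $\mf j$ is its full Killing algebra by dimension. As $\mf j$ is semisimple, the space is a sphere or a hyperboloid in $\R^{d+1}$. This ambient module contains the tangent space $\mf m_1$.

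If $\mf s$ is $\mf g_2$ or $\mf{spin}(7)$, then $\mf j_\C$ is the sum of two non-isomorphic irreducible $\mf s$-modules, and $\mf s_\C$ is not an ideal. Hence $\mf j_\C$ is simple. No complex simple algebra has dimension $29$, which excludes $\mf{spin}(7)$. For $\mf g_2$ the dimension is $21$, so $\mf j_\C$ is $\mf{so}_7$ or $\mf{sp}_6$. The latter does not contain $\mf g_2$, by Fact~\ref{fact:small}. Thus $\mf j\cong\mf{so}(k,7-k)$ for some $k$. Its module $\R^7$ restricts nontrivially to $\mf g_2$, so the restriction is $\mf m_1$. This proves the claim.

The direct sum of the two modules gives
\[
N\le n+1+e(e-1)/2.
\]
Since $n\ge3$ and $n\ge2e+2$, this is strictly less than $n+n^2/4$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{IEEEproof}
Write $\mf g=\mf h\oplus\mf m$ as above. We choose $\mf k$ as a sum of simple ideals of $\mf h$ and apply Lemma~\ref{lem:module}(b). These ideals are compact and remain simple over $\C$, so we complexify throughout. Fact~\ref{fact:small} has the following consequence.
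\begin{itemize}
\item[($*$)] If a simple algebra $\mf s$ has a nontrivial irreducible module of dimension less than $\frac14\dim\mf s$, then $\mf s$ is classical and the module is the defining one or its dual.
\end{itemize}

\emph{Choice of $\mf k$.} First discard the center of $\mf h$, which has dimension at most $n/2$.

Next split $\mf m$ into irreducible modules for the semisimple part of $\mf h$. Each nontrivial summand is a tensor product of modules of distinct simple ideals, with dimensions $d_1\ge\dots\ge d_l\ge2$. Discard the ideals belonging to the factors $2,\dots,l$. Their total dimension is at most
\[
\sum_{j\ge2}d_j^2\le d_1\sum_{j\ge2}d_j\le d_1d_2\cdots d_l.
\]
Doing this for every summand discards dimension at most $n$. For the surviving ideals $\mf s_i$, the spaces $\mf m_i=[\mf s_i,\mf m]$ are independent, and $[\mf s_j,\mf m_i]=0$ for $j\ne i$. Put $n_i=\dim\mf m_i>0$.

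Finally discard each $\mf s_i$ with $\dim\mf s_i\le9n_i$. These have total dimension at most $9n$. Let $\mf k$ be the sum of the remaining ideals. Then
\[
D=\dim\mf g/\mf k\le n+n/2+n+9n\le12n.
\]

\emph{Choice of $V$.} Fix a Levi subalgebra of $\mf g$ containing $\mf k$, and let $\mf s=\mf s_i\subset\mf k$. By ($*$), $\mf s$ is classical with defining module $\C^d$, and $\mf m_i$ is a sum of $n_i/d$ copies of $\C^d$ and its dual. Also $9d\le9n_i<\dim\mf s\le d^2$. In particular $\mf s$ has rank at least $9$.

The adjoint module of $\mf s$ occurs only once in $\mf g$. Therefore $\mf s$ has nonzero projection to just one simple ideal $\mf l$ of the Levi subalgebra, and lies in it. Write
\[
\mf l=\mf s\oplus T\oplus\mf c,
\]
where $T=\mf l\cap\mf m_i$ and $\mf c$ is the centralizer of $\mf s$ in $\mf l$. The kernel of the action of $\mf c$ on $T$ is a proper ideal of $\mf l$, so it is zero. This has two consequences.

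First, no other $\mf s_j\subset\mf k$ lies in $\mf l$, since it would lie in that kernel. Each of them lies in a different simple ideal.

Second, $\mf c$ embeds in $\operatorname{End}_{\mf s}(T)$, so
\[
\dim\mf l\le d^2+n_i+(n_i/d)^2<2d^2.
\]
The algebra $\mf l$ has rank at least $9$ and is therefore classical. By the last inequality, its defining module $F$ has dimension at most $2d<\frac14\dim\mf s$. By ($*$), the restriction of $F$ to $\mf s$ contains $\C^d$ or its dual.

Regard $F$ as a $\mf g$-module through the projection $\mf g\to\mf l$. The other ideals of $\mf k$ act trivially on it. Hence the $\mf k$-module $\mf m_i$ embeds in a sum of $n_i/d$ copies of $F$ and $F^*$, of dimension at most $2n_i$.

The remaining part of $\mf m$ is a trivial $\mf k$-module and embeds in a trivial $\mf g$-module. The sum $V$ of all these modules has complex dimension at most $2n$, and so real dimension at most $4n$.
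\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}

\begin{IEEEproof}
\emph{The connection.} Let $\nabla$ be the torsion-free connection with geodesic equations
\begin{equation}\label{eq:geodesic}
\ddot x=0,\qquad\ddot z=Q(x;\dot x,\dot x).
\end{equation}
The solutions are polynomials, so $\nabla$ is complete. Its nonzero Christoffel symbols are linear in $x$, with an upper $z$-index and lower $x$-indices. Every contraction of two arrays with this index pattern vanishes. Hence $\mathcal R$ has constant components with the same pattern, and $\nabla\mathcal R=0$.

For a constant input, the flow of \eqref{eq:cubic} is
\[
(x,z)\mapsto\big(x+tu,\ z+\tfrac t2Q(u;x,x)+\ell_t(x)\big),
\]
where $\ell_t$ is affine. It maps solutions of \eqref{eq:geodesic} to solutions, so it preserves $\nabla$.

\emph{A model factors the brackets.} Let $e_1,\dots,e_a$ be the standard basis of $\R^a$, and let $W_i$ be the field of the input $(e_i,0)$. Then $[W_i,W_j]=(K_{ij}x)\cdot\partial_z$, where the $b\times a$ matrices $K_{ij}$ are given by
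\[
K_{ij}x=Q(e_j;e_i,x)-Q(e_i;e_j,x).
\]
The kernel of the linear map $Q\mapsto(K_{ij})_{i<j}$ consists of the totally symmetric tensors. Its image $\mathcal K$ therefore has dimension
\[
b\Big[a\binom{a+1}2-\binom{a+2}3\Big]=\frac{ab(a^2-1)}3.
\]

Take a model of size $(D,N)$. Let $\tilde W_i$ and $A_i$ be its fields and matrices for these inputs, and fix $\zeta\in P$. Define $\iota:\R^a\to\R^N$ by $\iota\xi=\theta_\zeta(\xi,0)$. Since $\theta_\zeta$ is injective, there is a linear map $\lambda:\R^N\to\R^b$ with $\lambda\theta_\zeta(0,w)=w$ for all $w$. Put
\[
B_i=A_i\iota\in\R^{N\times a},\qquad C_i=\lambda A_i\in\R^{b\times N}.
\]
Let $c^1_{ij},\dots,c^D_{ij}$ be the components of $[\tilde W_i,\tilde W_j]_\zeta$ in a basis of $T_\zeta P$.

Suppose numbers $\omega^{ij}$, $i<j$, satisfy $\sum\omega^{ij}c^l_{ij}=0$ for all $l$. Then the field $\sum\omega^{ij}[\tilde W_i,\tilde W_j]$ vanishes at $\zeta$. Apply \eqref{eq:bracket}, and then \eqref{eq:isotropy} with the constant field $Y=(\xi,0)$. This gives
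\[
\sum\omega^{ij}(A_jA_i-A_iA_j)\iota\xi
=\theta_\zeta\Big(0,\sum\omega^{ij}K_{ij}\xi\Big).
\]
After applying $\lambda$, we see that the linear map
\[
\omega\mapsto\sum\omega^{ij}(K_{ij}-C_jB_i+C_iB_j)
\]
vanishes on the common kernel of the $D$ functionals $c^l$. Hence there are $b\times a$ matrices $S_1,\dots,S_D$ with
\begin{equation}\label{eq:factor}
K_{ij}=C_jB_i-C_iB_j+\sum_{l=1}^Dc^l_{ij}S_l\qquad(i<j).
\end{equation}

\emph{Counting.} The right side of \eqref{eq:factor} is a polynomial map of
\[
N(a^2+ab)+D\Big(\binom a2+ab\Big)\le an(D+N)
\]
real variables. This map depends only on $a,b,D,N$. Compose it with a linear projection onto $\mathcal K$. If $an(D+N)<\dim\mathcal K$, the image of the composition is a null set in $\mathcal K$, and it contains $(K_{ij})$. Only finitely many pairs $(D,N)$ satisfy this inequality. The preimage of a null set under a linear surjection is null. So \eqref{eq:lower} holds for all $Q$ outside one null set, whatever the model and the open set.

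For $b=\lfloor n/3\rfloor$, the number $27b(a^2-1)$ equals $4n^3-9n$, $4n^3-12n+8$ or $4n^3-21n+10$, according as $n\equiv0,1$ or $2\pmod3$. Each is at least $n(4n^2-21)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:infinite}}

\begin{IEEEproof}
Put $E=y_1\partial_{y_1}+y_2\partial_{y_2}$. The fields of \eqref{eq:infinite} are spanned by $X_2=\partial_{x_2}+x_1E$, by $X_j=\partial_{x_j}$ for $j\ne2$, and by the traceless linear fields in $y$.

\emph{The connections.} Put $Y_1=\partial_{x_1}+x_2E$ and $Y_j=\partial_{x_j}$ for $j\ge2$. Define $\nabla$ by
\[
\nabla Y_j=0,\qquad\nabla\partial_{y_i}=-x_2\,dx_1\otimes\partial_{y_i}.
\]
Let $\Lambda$ be the projection onto the $y$-directions along the $Y_j$. Direct computation gives
\[
\mathcal R=(dx_1\wedge dx_2)\otimes\Lambda,\qquad
\tau=(dx_1\wedge dx_2)\otimes E,
\]
and $\nabla E=\Lambda$. The $dx_j$ and $\Lambda$ are parallel, so $\nabla\mathcal R=0$ and $\nabla^2\tau=0$. Along a geodesic, $x$ is affine in time, and $w=\dot y-x_2\dot x_1y$ satisfies $\dot w=x_2\dot x_1w$. These equations are linear in $(y,w)$, so $\nabla$ is complete.

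The defining formulas are unchanged by linear maps of $y$ and by translations of $x_j$ for $j\ne2$. The flow of $X_2$ sends $(x_2,y)$ to $(x_2+t,e^{tx_1}y)$. It fixes each $Y_j$ and pushes $\partial_{y_i}$ forward to $e^{tx_1}\partial_{y_i}$. It preserves $\nabla$ because
\[
\nabla(e^{tx_1}\partial_{y_i})=-(x_2-t)\,dx_1\otimes e^{tx_1}\partial_{y_i}.
\]
Thus the system preserves $\nabla$. It also preserves $\nabla-\frac12\tau$, which is torsion-free and has the same geodesics.

\emph{No static model.} Suppose one exists over $U$. Choose $p\in U$ with $y\ne0$. After a linear change of $y$, which only relabels the inputs, we may assume $y=(1,0)$ at $p$. Let $\rho$ and $\theta_p$ be the representation and embedding of Lemma~\ref{lem:module}(a).

The field $E=[X_1,X_2]$ is central in $\mf g$. For every $k\ge1$,
\[
\rho(E)^k=[\rho(X_1),\,\rho(X_2)\rho(E)^{k-1}]
\]
has trace zero. Hence $\rho(E)$ is nilpotent.

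The fields
\[
Z_+=y_2\partial_{y_1},\quad Z_0=y_2\partial_{y_2}-y_1\partial_{y_1},\quad Z_-=y_1\partial_{y_2}
\]
form a standard $\mf{sl}_2$-triple in $\mf g$. Both $Z_+$ and $E+Z_0=2y_2\partial_{y_2}$ vanish at $p$. Put $w_i=\theta_p(\partial_{y_i})\ne0$. Equivariance gives
\[
\rho(Z_+)w_1=0,\quad\rho(Z_+)w_2=-w_1,\quad\rho(E+Z_0)w_1=0.
\]
Since $\rho(E)$ is nilpotent and commutes with $\rho(Z_0)$, the last equation shows that a power of $\rho(Z_0)$ kills $w_1$. But $\rho(Z_0)$ is diagonalizable, so $\rho(Z_0)w_1=0$. Thus $w_1$ is a highest weight vector of weight zero and spans a trivial $\mf{sl}_2$-submodule. By complete reducibility it is not in the image of $\rho(Z_+)$. This contradicts $\rho(Z_+)w_2=-w_1$.
\end{IEEEproof}

\end{document}
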